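\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Losses in queues with real-valued capacity]
{Characterization and uniqueness theorems on losses in queues with
real-valued capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study expected losses during a busy period as functions of a real
capacity, assuming finite means but no ageing property. In the $GI/GI/1$
queue with bounded waiting time, and in a real-capacity extension of the
$GI/GI/1/n$ queue, the expected number of losses is constant if and only
if arrivals are Poisson and the load is one, provided that interarrival
times can be arbitrarily short or service times have full support. In a
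finite dam in which each of the interarrival and service times can exceed
the other, the expected lost work and the expected number of fillings
together determine both distributions. In any finite dam, the first of
these functions is constant exactly for Poisson input of load one, and the
second exactly when the two distributions coincide and are not a point
mass. The uniqueness theorem extends to the batch distributions of
$GI^X/GI^Y/1/n$ queues with partial rejection, known time distributions,
interarrival times that can be arbitrarily short and long, and
continuously distributed arrival batches.
\end{abstract}
\maketitle

\section{Introduction}
\noindent An $M/GI/1/n$ queue with load one loses, on average, exactly one
customer per busy period, whatever the value of $n$. This was found by
Abramov \cite{A97}, proved in other ways by Righter \cite{R} and Wolff
\cite{W}, and carried over to batch arrivals in \cite{A01}. Wolff's
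argument also covers other loss mechanisms, including reneging. Converse
statements are known under special assumptions. Pek\"oz, Righter and Xia
\cite{PRX} showed that, for exponential service times, the property forces
arrivals to be Poisson. Abramov \cite{A12} allowed general service times,
real-valued batches and a real-valued capacity, but required the
interarrival time distribution to be NWUE, that is, to have a mean
residual life that is never less than its mean. This assumption gives all
deviations from the Poisson case the same sign, so that they cannot
cancel.

Two questions are left by these results. The first is whether a
characterization survives when cancellation is possible and service times
are general. The second is whether the constant function is special, or
whether every loss function identifies the system that produces it. We
answer both for several standard queues in which, as in \cite{A12}, the
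capacity ranges over the real numbers.

Throughout, interarrival times $\tau$ and service times $\chi$ are strictly
positive, have distribution functions $A(x)$ and $B(x)$ and finite means
$a$ and $b$, and form independent i.i.d.\ sequences. Service is in order of
arrival. If a departure and an arrival coincide, the departure comes first.

We begin with systems that lose whole customers. A customer who finds the
system empty is accepted. Any other customer finds an \textit{occupancy}
$Z>0$ and is accepted if and only if $Z\leq n$, where $n\geq0$ is real. We
consider two definitions of occupancy.
\begin{itemize}
\item[(W)] $Z=R$, where $R$ is the workload. This is the queue with bounded
waiting time, or constant patience (see \cite{BBH}).
\item[(V)] $Z=J+h(R)$, where $J$ is the number of waiting customers, $R$ is
the residual time of the current service, and $h(r)=r/(1+r)$.
\end{itemize}
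Under (V), the customer in service vacates a place gradually. For integer
$n$ this is exactly the $GI/GI/1/n$ queue with $n$ waiting places. Another
increasing bijection $h:[0,\infty)\to[0,1)$ would only relabel the
non-integer capacities. Let $L(n)$ be the number of customers lost during a
busy period.

\begin{thm}\label{t1}
Assume that $A(x)>0$ for all $x>0$, or that $B(x)$ is strictly increasing
on $[0,\infty)$. For each of the rules {\rm(W)} and {\rm(V)}, the following
are equivalent:
\begin{itemize}
\item[(i)] $\E L(n)$ is the same for all real $n\geq0$;
\item[(ii)] $\E L(n)=1$ for all real $n\geq0$;
\item[(iii)] arrivals are Poisson and $a=b$.
\end{itemize}
\end{thm}

The implication (iii)$\Rightarrow$(ii) is the known invariance property.
The first alternative in the hypothesis allows any service times, and it
holds for every NWUE distribution, because $A(x)=0$ makes the mean residual
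life at $x$ equal to $a-x$. The second allows any renewal arrivals, and it
covers gamma, Weibull, lognormal and phase-type service times.

Next consider the $GI^X/GI^Y/1/n$ queue with partial rejection and real
$n>0$. Arrival masses $X$ and service masses $Y$ are strictly positive,
have distribution functions $F$ and $G$ and finite means, and form i.i.d.\
sequences independent of each other and of the times. An arrival changes
the content $Q$ to $\min(Q+X,n)$, and the mass $(Q+X-n)^+$ is lost. We call
the arrival a \textit{filling} if $Q+X\geq n$. A service completion changes
$Q$ to $(Q-Y)^+$, and the busy period ends when $Q=0$. Counting the arrival
that opens the busy period, put
\[
M(n)=\E\{\text{mass lost in a busy period}\},\quad
N(n)=\E\{\text{fillings in a busy period}\}.
\]

The \textit{finite dam} \cite{M,D} is the $GI/GI/1$ queue in which all work
in excess of $n$ is lost. Its workload goes alternately up by $\chi$ and
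down by $\tau$. It is therefore the special case of the last model in which
arrivals and completions alternate (both at unit intervals), $F=B$ and
$G=A$. We call a dam \textit{nondegenerate} if $\Prob\{X>Y\}>0$ and
$\Prob\{Y>X\}>0$.

\begin{thm}\label{t2}
Consider two systems with partial rejection, with mass distributions
$(F,G)$ and $(\tilde F,\tilde G)$. Assume that either
\begin{itemize}
\item[(I)] they have the same $A$ and $B$, and $0<A(x)<1$ for all $x>0$; or
\item[(II)] both are nondegenerate finite dams.
\end{itemize}
Then the following hold for every $n_1>0$.
\begin{itemize}
\item[(a)] If $F=\tilde F$, and either $M=\tilde M$ on $(0,n_1)$ or
$N=\tilde N$ on $(0,n_1)$, then $G=\tilde G$ on $[0,n_1)$.
\item[(b)] In case {\rm(I)}, assume also that $F$ and $\tilde F$ are
continuous. If $M=\tilde M$ and $N=\tilde N$ on $(0,n_1)$, then
$F=\tilde F$ and $G=\tilde G$ on $[0,n_1)$.
\end{itemize}
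\end{thm}

Thus, among nondegenerate dams with a given service time distribution,
\textit{every} interarrival time distribution is characterized by its
losses, at any load. The two functions $M$ and $N$ determine the whole dam.
For constant functions we obtain the following, with no conditions on
supports.

\begin{thm}\label{t3}
{\rm(a)} In a finite dam, $M(n)$ is the same for all $n>0$ if and only if
arrivals are Poisson and $a=b$. Its value is then $b$.

{\rm(b)} In a finite dam, $N(n)$ is the same for all $n>0$ if and only if
$A=B$ and this distribution is not a point mass. Its value is then $1$.

{\rm(c)} In the $M^X/GI^Y/1/n$ queue with partial rejection, $M(n)$ is the
same for all $n>0$ if and only if $Y$ is exponential with mean
$\frac ba\E X$. Its value is then $\E X+\E Y$.
\end{thm}

So a dam has two different invariance properties. One mean batch lost per
busy period characterizes critical Poisson input, while one filling per
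busy period characterizes symmetry. These families also show that neither
$M$ nor $N$ alone suffices in Theorem \ref{t2}(b). Part (c) differs from
the answer in \cite{A12}, where $Y$ equals a constant $d$ and $X$ is
lattice with span $d$. That system is invariant when mass is accepted in
multiples of $d$, but not when arbitrary fractions of a batch are accepted;
see \eqref{zero}.

All three theorems use a continuum of capacities. They make no assertion
about invariance at integer capacities only, or about full rejection of
batches. The local form of Theorem \ref{t2} is analogous to the local
Borg--Marchenko theorem \cite{S}, and a connection between two-sided exit
problems for L\'evy processes and inverse scattering was established by
Fourati \cite{Fo}. We use neither theory. Our proofs use two familiar
devices, the coupling of neighbouring thresholds and Lindeberg's
replacement of one variable at a time. In both proofs, the point is that at
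the first level where a discrepancy appears, nothing else is large enough
to cancel it.

\section{Proof of the first main result}
\noindent We assign service times to accepted customers in order, from one
i.i.d.\ sequence. A service time is \textit{disclosed} on acceptance under
(W), and at the start of service under (V). The \textit{history} at an
arrival consists of the arrival epochs so far and the service times
disclosed before the decision on that arrival. It determines $Z$. Given the
history, later interarrival times and undisclosed service times are
independent with distributions $A$ and $B$. Denote their partial sums by
$T_i$ and $S_l$, with $S_0=0$.

\begin{lem}\label{tail}
Assume $\Prob\{\tau>\chi\}>0$ and fix $n_1$. Let $K$ be the number of
service times that are undisclosed at a given arrival and are used in the
rest of the busy period. There are $C<\infty$ and $\theta<1$ such that
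$\Prob\{K>m\mid\text{history}\}\leq C\theta^m$ for all $m$ and all
$n\leq n_1$.
\end{lem}

\begin{proof}
Choose $s<t$ with $\Prob\{\chi\leq s\}>0$ and $\Prob\{\tau\geq t\}>0$.
Under (W), take $m$ with $n_1+ms\leq mt$ and consider an accepted arrival.
If the next $m$ undisclosed service times are at most $s$ and the next $m$
interarrival times are at least $t$, then the busy period ends after at
most $m$ disclosures.

Under (V), take $m$ with $n_1+2+ms/t\leq m$ and consider the start of a
service. At most $n_1+1$ customers are present. If the next $m$ service
times are at most $s$, and the $m$ interarrival times that follow the next
arrival are at least $t$, then at most $1+ms/t$ customers arrive during
these services. Again the busy period ends after at most $m$ disclosures.

In both cases the event described has a fixed positive conditional
probability. Repeating the argument after every $m$ disclosures gives the
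bound.
\end{proof}

Let $U=\sum_{i\geq1}A^{*i}$ be the renewal measure on $(0,\infty)$, and put
\[
k(w)=\E U([w,w+\chi))-1,\qquad w>0.
\]
Since $U([w,w+x))\leq1+U((0,x))\leq\mathrm{const}\cdot(1+x)$, the function
$k$ is bounded and left-continuous. Under (W), let $D=(0,\infty)$ and
$\kappa=k$. Under (V), let $b^*\leq\infty$ be the essential supremum of
$\chi$, let $D$ consist of the points $j+h(r)$ with integer $j\geq0$ and
finite $r\in(0,b^*]$, and put
\[
\kappa(j+h(r))=\E k(r+S_j)\ \text{ on }D,\qquad \kappa=0\ \text{ off }D.
\]
In both cases $Z\in D$ almost surely, and $\kappa$ is bounded and
left-continuous at every point of $D$.

\begin{lem}\label{formula}
If $\Prob\{\tau>\chi\}>0$, then
\begin{equation}\label{loss}
\E L(n)=\E U((0,\chi))+\E\sum\kappa(Z),
\end{equation}
where the sum is over the accepted customers of the busy period other than
the first.
\end{lem}

\begin{proof}
The service intervals partition the busy period. The first contains on
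average $\E U((0,\chi))$ arrivals besides the opening one. A customer
accepted at time $T$ with workload $w$ ahead of him is served during
$[T+w,T+w+\chi)$. Since $T$ is a renewal epoch, this interval contains on
average $1+k(w)$ arrivals. Add these means and subtract the mean number of
accepted customers other than the first, which is finite by Lemma
\ref{tail}. This gives \eqref{loss} with $k(w)$ in place of $\kappa(Z)$.
Finally, the conditional mean of $k(w)$ given the history is $\kappa(Z)$.
\end{proof}

The terms of the sum in \eqref{loss} can have either sign. The next lemma
shows that they cannot cancel for all $n$.

\begin{lem}\label{vanish}
Assume the hypothesis of Theorem \ref{t1} and $\Prob\{\tau>\chi\}>0$. If
$\E L(n)$ is constant, then $\kappa\equiv0$.
\end{lem}

\begin{proof}
Suppose not, and let $n_0=\inf\{z>0:\kappa(z)\neq0\}$. Then $\kappa=0$ on
$(0,n_0]$. Put $I=(n_0,n_0+\delta]$, where
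$0<\delta<\lfloor n_0\rfloor+1-n_0$, and let $\mu=\sup_I|\kappa|>0$.

\textit{Near returns are rare.} Let the threshold lie in $I$, and consider
an arrival that finds occupancy $z\in I$. Call a later accepted arrival of
the same busy period a \textit{near return} if its occupancy lies in
$I\setminus\{z\}$. The values of $R$ at the original arrival and at the
$i$th later one differ by $S_l-T_i$ for some $l\leq K$. Under (V), all
occupancies in $I$ have the same $J$. Hence a near return requires
$0<|S_l-T_i|\leq\delta'$, where $\delta'$ is the length of the interval of
values of $R$ corresponding to $I$. For every $m$, the conditional mean
number of near returns is therefore at most
\[
\E\{K;K>m\mid\text{history}\}+
\sum_{l=0}^m\E U\big([S_l-\delta',S_l+\delta']\setminus\{S_l\}\big).
\]
The first term is uniformly small for large $m$ by Lemma \ref{tail}. For
fixed $m$, the second tends to zero with $\delta$ by bounded convergence.
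Fix $\delta$ so that the mean number of near returns is at most $1/8$, for
every such history and every threshold in $I$.

Now choose $n\in I$ with $|\kappa(n)|>\mu/2$. Then $n\in D$, and there is
$n'\in D\cap(n_0,n)$ such that $\kappa$ has constant sign and
$|\kappa|>\mu/2$ on $(n',n]$. Run the systems with thresholds $n$ and $n'$
on the same two sequences. They agree until the first arrival $\zeta$ of
the busy period that finds an occupancy $Z_\zeta\in(n',n]$. Put
$\zeta=\infty$ if there is none.

\textit{The event $\{\zeta<\infty\}$ has positive probability.} Under (V),
write $n=j+h(r)$ and $n'=j+h(r')$. Under (W), put $j=0$, $r=n$, $r'=n'$. If
$B$ is strictly increasing, then with positive probability the residual
time of the first service lies in $(r',r]$ at the $(j+1)$st arrival after
the opening one. The preceding $j$ arrivals are accepted, so
$\zeta<\infty$.

If $A(x)>0$ for all $x>0$, there are arbitrarily small $\eta$ with
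$\Prob\{\eta/2<\tau\leq\eta\}>0$. Choose $s>0$ with
$\Prob\{s\leq\chi\leq2s\}>0$, taking $s>r'$ under (V). Require a
sufficiently large finite number of the first interarrival and service
times to lie in these intervals. Under (W), take $\eta<\min(s/2,r-r')$. The
workload found by successive arrivals climbs above $n$ and then descends in
steps of at most $\eta$, so it enters $(n',n]$. Under (V), take
$\eta<\min(r-r',(s-r')/(j+1))$. The $(j+1)$st arrival finds $J=j$ and
$R>r'$. From then on arrivals are rejected while $R>r$, so one of them
finds $J=j$ and $R\in(r',r]$.

\textit{Comparison.} Subtract the identities \eqref{loss} for $n$ and $n'$.
Only accepted arrivals from $\zeta$ onwards with occupancy in $I$
contribute. With threshold $n$, those with occupancy exactly $Z_\zeta$
contribute $g\kappa(Z_\zeta)$, where $g\geq1$ is their number. With
threshold $n'$ there are no such accepted arrivals. All other terms, in
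either system, come from near returns. Hence
\[
|\E L(n)-\E L(n')|\geq
\Big(\frac\mu2-\frac\mu8-\frac\mu8\Big)\Prob\{\zeta<\infty\}>0,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Under (iii), $U(\dd x)=\dd x/b$, so $k\equiv0$ and \eqref{loss} gives (ii).
Clearly (ii) implies (i). Assume (i).

We first check that $\Prob\{\tau>\chi\}>0$. Otherwise $\tau\leq s\leq\chi$
almost surely for some $s>0$. Then $B$ is not strictly increasing, so
$A(s/2)>0$ and $a<b$. For $n\geq\max(s,1)$, every arrival of the busy
period other than the first leaves a workload greater than $s$. With
positive probability the busy period thus never ends, and since $a<b$ it
then contains infinitely many losses. This contradicts
$\E L(0)=\E U((0,\chi))<\infty$.

By Lemma \ref{vanish}, $\kappa\equiv0$. We claim that $k\equiv0$. This is
immediate under (W), and under (V) if $b^*=\infty$. If $b^*<\infty$, extend
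$k$ by zero to $(-\infty,0]$. We use Titchmarsh's convolution theorem
\cite{T}: if a nonzero locally integrable function and a nonzero finite
measure have supports bounded on the left, then the left endpoints of the
supports add under convolution. Suppose that $k$ is not almost everywhere
zero, let $x_0$ be the left endpoint of its essential support, and put
$j=\lfloor x_0/b^*\rfloor$. The essential support of $r\mapsto\E k(r+S_j)$
then begins at $x_0-jb^*\in[0,b^*)$. This is impossible, because that
function vanishes on $(0,b^*]$. So $k=0$ almost everywhere, and everywhere
by left-continuity.

Fix $c>0$ and let $f(w)=U([w,w+c))$, a bounded left-continuous function.
The equality $k(w+c)=k(w)$ says that $f(w)=\E f(w+\chi)$ for $w>0$. We
apply the usual martingale proof of the Choquet--Deny lemma. The bounded
martingale $f(w+S_l)$ has a constant limit by the Hewitt--Savage law, so
\begin{equation}\label{cd}
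f(w+S_l)=f(w)\quad\text{almost surely, for every }l.
\end{equation}
If $A(x)>0$ for all $x>0$, then $A$ is non-arithmetic, and $f(x)\to c/a$ as
$x\to\infty$ by Blackwell's renewal theorem \cite[Ch.~XI]{Fe}. So
\eqref{cd} gives $f\equiv c/a$. If $B$ is strictly increasing, then
\eqref{cd} gives $f(w+y)=f(w)$ for a dense set of $y>0$, and $f$ is
constant by left-continuity. In both cases $U$ is translation invariant,
that is, $U(\dd x)=\lambda\,\dd x$. The Laplace--Stieltjes transform of $A$
then satisfies $\hat A(s)/(1-\hat A(s))=\lambda/s$, so $A$ is exponential.
Finally, $0=k=b/a-1$.
\end{proof}

\begin{rem}
Some hypothesis is needed for (i)$\Rightarrow$(iii). Let $\tau$ be
geometric on $\{1,2,\ldots\}$, let $\chi$ be integer-valued, and let
$a=b>1$. Then $k\equiv0$, and \eqref{loss} gives $\E L(n)=1-1/a$ for all
$n$.
\end{rem}

\section{Proof of the second and third main results}
\noindent Assume (I) or (II), fix $n_1$, and let $n\leq n_1$. In case (II)
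we use the alternating description, so that until the proof of Theorem
\ref{t3} the times are $\tau=\chi=1$.

Let the server work without stopping, and number all arrivals and
completions in order as \textit{events} $i=0,1,\ldots$, the opening arrival
being event $0$. Attach to event $i$ two masses $\xi_i$ and $\tilde\xi_i$,
with distributions $F,\tilde F$ for an arrival and $G,\tilde G$ for a
completion. Given the times, all masses are independent. In a
\textit{signed sum}, arrival masses are counted with a plus sign and
service masses with a minus sign.

By \textit{reward} we mean either the lost mass or the number of fillings.
Put $\iota=0$ in the first case and $\iota=1$ in the second. For
$0<q\leq n$, let $V_i(q)$ be the reward collected after event $i$ until the
system empties, when the content after event $i$ is $q$ and the masses
$\tilde\xi_{i+1},\tilde\xi_{i+2},\ldots$ are used. The content, and hence
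the time to empty, is nondecreasing in the initial content and in the
capacity. In particular, $V_i$ is nondecreasing. Let $\nu$ be the event
that ends the busy period with masses $\xi_i$ and capacity $n_1$.

\begin{lem}\label{bounds}
There are random variables $\Gamma_i\geq1$, not depending on $n$, such that
$\E\sum_{i\leq\nu}\Gamma_i<\infty$ and
\[
V_i(n)\leq\Gamma_i\ \text{ for a completion},\qquad
1+V_i(n)-V_i(0+)\leq\Gamma_i\ \text{ for an arrival}.
\]
Moreover,
\begin{equation}\label{zero}
M(0+)=\E X\,\big(1+\E U((0,\chi))\big),\qquad N(0+)=1+\E U((0,\chi)).
\end{equation}
\end{lem}

\begin{proof}
For either system there are positive $s,t,x,y$ with $y/s>x/t$ such that the
events $\{\chi\leq s\}$, $\{\tau\geq t\}$, $\{X\leq x\}$, $\{Y\geq y\}$
have positive probabilities. In case (I) take $t$ large, and in case (II)
take $s=t=1$ and $x<y$. Choose $m>s/t$ with $n_1+x(1+ms/t)\leq my$. As in
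Lemma \ref{tail}, after any completion there is a fixed positive
probability of emptying within $m$ services, whatever the past and the
epoch of the next arrival. The number of remaining services thus has a
uniformly geometric tail. Each service contains at most
$1+\E U((0,\chi))$ arrivals in conditional mean. So the number of remaining
arrivals and their total mass have uniformly bounded conditional means. In
particular $\E\nu<\infty$.

For a completion $i$, restart the second system after event $i$ with
capacity and content $n_1$. Let $\Gamma_i$ be one plus the number of
arrivals plus their total mass until it empties.

For an arrival $i$, let $i^+$ be the next completion, and let $\rho_i$ be
the number of subsequent arrivals needed for their masses $\tilde\xi$ to
add up to at least $n_1$. Before $i^+$, two initial contents produce lost
masses that differ by at most $n_1$, and numbers of fillings that differ by
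at most $\rho_i$. We can therefore take
$\Gamma_i=1+n_1+\rho_i+\Gamma_{i^+}$.

The event $\{\nu\geq i\}$ depends only on the events and masses $\xi$
before $i$. Hence $\E\{\Gamma_i;\nu\geq i\}\leq C\,\Prob\{\nu\geq i\}$,
which is summable. Finally, for all small enough $n$ the busy period ends
at the first completion and every arrival is a filling. So \eqref{zero}
follows by dominated convergence.
\end{proof}

Define the left-continuous functions
\[
\Delta_F(x)=\Prob\{X\geq x\}-\Prob\{\tilde X\geq x\},\qquad
\Delta_G(x)=\Prob\{Y\geq x\}-\Prob\{\tilde Y\geq x\}.
\]

\begin{lem}\label{expand}
Suppose that $\E X=\E\tilde X$ and $\Delta_F=\Delta_G=0$ on $(0,n_0]$,
where $0\leq n_0<n_1$. Let $I=(n_0,n_0+\delta)\subset(0,n_1)$ and
$\mu=\sup_I|\Delta_F|+\sup_I|\Delta_G|$. For $n\in I$, the expected reward
of the first system minus that of the second equals
\begin{equation}\label{exp}
\alpha\Delta_F(n)+\alpha_0\Delta_F(n_0+)
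-\beta\Delta_G(n)-\beta_0\Delta_G(n_0+)+o(1)\mu,
\end{equation}
where $o(1)\to0$ as $\delta\to0$, uniformly in $n\in I$. Here, with
$\varepsilon=n-n_0$,
\begin{align*}
\alpha&=\iota+\E[V_0(n)-V_0(n-)],&
\alpha_0&=\E[V_0(n_0+)-V_0(n_0)],\\
\beta&=\E{\sum}^*V_i(0+),&
\beta_0&=\E{\sum}^*[V_i(\varepsilon)-V_i(\varepsilon-)].
\end{align*}
We set $V_0(0)=V_0(0+)$, and $\sum^*$ runs over the completions in the busy
period of the first system just before which the content is $n$. The four
coefficients are nonnegative and bounded uniformly in $n$.
\end{lem}

\begin{proof}
Let $\Phi$ be the reward of the first system. Let $\Phi_i$ be the reward
when the masses $\xi$ are used before event $i$ and the masses $\tilde\xi$
from event $i$ onwards. Then $\Phi_0$ is the reward of the second system,
and $\Phi_i=\Phi$ for $i>\nu$. All $\Phi_i$ are bounded by the integrable
variable $\Phi+\sum_{l\leq\nu}(\Gamma_l+\tilde\xi_l)$. Therefore
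\begin{equation}\label{tele}
\E\Phi-\E\Phi_0=\sum_{i\geq0}\E[\Phi_{i+1}-\Phi_i].
\end{equation}

The difference $\Phi_{i+1}-\Phi_i$ vanishes unless event $i$ belongs to the
busy period of the first system. In that case let $q_i$ be the content
before it, so that $q_0=0$ and $q_i>0$ for $i\geq1$. Integrating out the
two masses of event $i$ gives $\int\varphi_i\,\dd(H-\tilde H)$, where
\begin{align*}
H&=G,&\varphi_i(z)&=V_i(q_i-z)\mathbf 1\{z<q_i\}
&&\text{for a completion},\\
H&=F,&\varphi_i(z)&=\iota\mathbf 1\{q_i+z\geq n\}+V_i(\min(q_i+z,n))
&&\text{for an arrival}.
\end{align*}
For the lost mass, an arrival gives in addition the term
\[
\int(q_i+z-n)^+\,\dd(F-\tilde F)(z)=-\int_0^{n-q_i}\Delta_F(x)\,\dd x,
\]
where we used the equality of the means. These additional terms contribute
at most $\delta\mu\E(\nu+1)$ in absolute value.

The function $\varphi_i$ is monotone, and it is constant on $[c,\infty)$,
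where $c=q_i$ for a completion and $c=n-q_i$ for an arrival. Write it as a
constant plus a mixture of indicators of half-lines. The measure
$H-\tilde H$ assigns $\Delta_H(x)$ to $[x,\infty)$ and $\Delta_H(x+)$ to
$(x,\infty)$. Hence $\int\varphi_i\,\dd(H-\tilde H)$ is zero if
$c\leq n_0$, and otherwise it equals
\begin{equation}\label{parts}
[\varphi_i(c)-\varphi_i(c-)]\Delta_H(c)+
[\varphi_i(n_0+)-\varphi_i(n_0)]\Delta_H(n_0+)+e_i,
\end{equation}
with $|e_i|\leq\mu|\varphi_i(c-)-\varphi_i(n_0+)|$. In particular, its
absolute value is at most $\mu\Gamma_i$. We have $c=n$ exactly for $i=0$
and for the completions in $\sum^*$. For these events the first two terms
of \eqref{parts} give the four main terms of \eqref{exp}.

To bound the rest, restart the second system with capacity and content
$n_1$ after each event $i\leq\nu$, and let $\nu^*\geq\nu$ be the last event
at which one of these restarted systems empties. Let $\Omega_\delta$ be the
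event that some signed sum of consecutive masses $\xi$, or of consecutive
masses $\tilde\xi$, with indices at most $\nu^*$, has absolute value in
$(0,\delta)\cup(n_0,n_0+\delta)$. There are almost surely finitely many
such sums, and these open intervals decrease to the empty set. Thus
$\mathbf 1_{\Omega_\delta}\to0$ almost surely.

Each $q_i$ is either the signed sum of all preceding masses, or $n$ plus
the signed sum of the masses after the last filling. So outside
$\Omega_\delta$ no event has $n_0<c<n$.

Next let the argument of $V_i$, $i\leq\nu$, vary within $(0,\varepsilon)$,
or within $(n_0,n)$. Outside $\Omega_\delta$, the first later event that
fills or empties the system is the same for all these arguments, and the
paths coincide after it. So $V_i$ varies by at most $\delta$ on each of the
two intervals, and $|e_i|\leq\delta\mu$ when $c=n$.

The remaining terms of \eqref{tele} are consequently bounded in total by
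\begin{equation}\label{err}
\mu\,\E\Big[\delta(\nu+1)+
\mathbf 1_{\Omega_\delta}\sum_{i\leq\nu}\Gamma_i\Big]=o(1)\mu.
\end{equation}
The assertions on the coefficients follow from monotonicity and Lemma
\ref{bounds}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We have $\E X=\E\tilde X$, trivially in (a) and by \eqref{zero} in (b).
Suppose that the conclusion fails, and let $n_0<n_1$ be the infimum of the
positive points at which $\Delta_F$ or $\Delta_G$ is nonzero. Lemma
\ref{expand} applies, and $\mu>0$ for every $\delta$. The expression
\eqref{exp} is zero for each reward on which the two systems agree. We need
two facts about its coefficients.

First, $\alpha\geq1$ for fillings, and $\alpha=0$ for the lost mass.
Indeed, a sufficiently small decrease of the initial content does not
change the event at which the system empties, and the mass lost up to a
fixed event is continuous in the initial content.

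Second, $\beta\geq c_0$ for both rewards, with $c_0>0$ not depending on
$n$. In case (I), interarrival times can be arbitrarily short. So with
positive probability the masses $\xi$ arriving during the first service,
and the masses $\tilde\xi$ arriving during the second, each add up to at
least $n_1+1$. The first completion $i$ then belongs to $\sum^*$ and has
$V_i(0+)\geq1$. In case (II), $\Prob\{X>Y\}>0$ for both systems. So with
positive probability the signed sums of the masses, beginning with an
arrival, stay positive until they exceed $n_1+1$. For the first system this
produces a term in $\sum^*$. For the second, independently, it gives
$V_i(0+)\geq1$.

Put $f=\Delta_F(n_0+)$ and $g=\Delta_G(n_0+)$. We show that $f=0$. This is
clear if $F=\tilde F$, if $F$ and $\tilde F$ are continuous, or if $n_0=0$.
There remains part (b) in case (II) with $n_0>0$. Let
$v=\E V_1(\varepsilon)$, the expected reward from content $\varepsilon$
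after a completion. In a dam $\sum^*$ has $N(n)$ terms on average, and
$V_i$ is independent of the first system. The estimate that led to
\eqref{err} gives
\[
\beta+\beta_0=N(n)v+o(1),\qquad
\alpha+\alpha_0=\iota+\E[V_0(n)-V_0(n_0)]+o(1).
\]
The paths started from $n$ and $n_0$ stay at distance $\varepsilon$ until
the signed sum of $\tilde\xi_1,\tilde\xi_2,\ldots$ first leaves $(-n_0,0]$.
Before that time neither path loses mass, and only the upper one can have
fillings. Let $\gamma\geq0$ be the mean number of those fillings. Outside
$\Omega_\delta$ there are three possibilities at the exit. Either both
paths fill and merge, with lost masses differing by $\varepsilon$; or both
empty; or the sum equals $-n_0$, and the upper path alone continues from
$\varepsilon$. If $p$ is the probability that the sum exits at $-n_0$, then
\[
\alpha+\alpha_0=\iota(1+\gamma)+pv+o(1).
\]
Since $\Delta_F(n)=f+o(1)$ and $\Delta_G(n)=g+o(1)$, we obtain from
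\eqref{exp}, for both rewards,
\[
\iota(1+\gamma)f+\big(pf-N(n)g\big)v=o(1).
\]
For the lost mass, $v\geq\E V_1(0+)$ is bounded away from zero, so
$pf-N(n)g=o(1)$. For fillings $v$ is bounded, and it follows that $f=0$.

In all cases \eqref{exp} now gives $(\beta+\beta_0)g=o(1)$, so $g=0$.
Therefore, uniformly in $n\in I$,
\begin{equation}\label{final}
\alpha\Delta_F(n)-\beta\Delta_G(n)=o(1)\mu.
\end{equation}
In (a), $\Delta_F\equiv0$, and \eqref{final} gives
$\sup_I|\Delta_G|=o(1)\mu$. In (b), equation \eqref{final} for the lost
mass gives the same estimate, and equation \eqref{final} for fillings then
gives $\sup_I|\Delta_F|=o(1)\mu$. Either way $\mu=o(1)\mu$, which is
impossible for small $\delta$.
\end{proof}

\begin{rem}
The proof of (a) in case (II) remains valid if $G$ and $\tilde G$ have
atoms at zero. A $GI^X/M^Y/1/n$ queue with partial rejection is a
nondegenerate dam of this kind. The total service mass between two arrivals
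is unbounded, has an atom at zero, and has Laplace--Stieltjes transform
$\hat A\big((1-\E e^{-sY})/b\big)$. Hence, for given $F$, $G$ and $b$,
either of the functions $M$ and $N$ on $(0,\infty)$ determines $\hat A$ on
an interval, and so determines $A$. This is a counterpart of the theorem of
\cite{PRX} for arbitrary batches and arbitrary loss functions.
\end{rem}

\begin{proof}[Proof of Theorem \ref{t3}]
We return to the notation $F=B$, $G=A$ for a dam, and first show that
neither function is constant for a degenerate dam. If
$\Prob\{\chi>\tau\}=0$, then a busy period has one arrival, and
$M(n)=\E(\chi-n)^+$ and $N(n)=\Prob\{\chi\geq n\}$ are not constant.
Suppose that $\Prob\{\chi>\tau\}>0$ and $\Prob\{\tau>\chi\}=0$. Then $a<b$
and $\tau\leq s\leq\chi$ for some $s$. For $n>s$, a busy period with a
second arrival never ends, so $M(n)=N(n)=\infty$. But both are finite when
$n$ is so small that $\Prob\{\tau\geq n\}>0$.

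For a nondegenerate dam, \eqref{zero} reads $M(0+)=b$ and $N(0+)=1$.

(a) Sufficiency is Wolff's argument \cite{W}. Let $\nu_A$ be the number of
arrivals in a busy period. By Wald's identity, the offered work has mean
$b\E\nu_A$. For Poisson input the busy period has mean $a\E\nu_A-a$. If
$a=b$, the difference is $M(n)=b$. Conversely, a constant $M$ equals $b$.
It is thus the loss function of the dam with the same $B$ and Poisson input
of load one, and Theorem \ref{t2}(a) identifies $A$.

(b) Suppose that $A=B$ is not a point mass, and run the dam through
successive busy periods. By the renewal-reward theorem, the long-run
fraction of interarrival intervals in which it empties is $1/\E\nu_A$, and
the long-run fraction of arrivals that are fillings is $N(n)/\E\nu_A$. The
free space $P=n-Q$ changes alternately to $\min(P+\tau,n)$ and to
$(P-\chi)^+$. From the first filling onwards it therefore has the same law
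as the content started from zero, with fillings in the role of emptyings.
The two fractions are equal, so $N(n)=1$.

Conversely, a constant $N$ equals $1$. If $B$ were a point mass, then
$1=N(b)=1/\Prob\{\tau\geq b\}$, and the dam would be degenerate. So the dam
with both distributions equal to $B$ is nondegenerate and has the same
function $N$. Theorem \ref{t2}(a) gives $A=B$.

(c) Let $Y$ be exponential with mean $\frac ba\E X$, and let $\nu_S$ be the
number of services in a busy period. The offered mass has mean
$\E X(1+\frac ba\E\nu_S)$. The unused part of the last service mass has
mean $\E Y$, so the served mass has mean $\E Y(\E\nu_S-1)$. Hence
$M(n)=\E X+\E Y=\E X(1+\frac ba)$. Conversely, by \eqref{zero}, a constant
$M$ has this value whatever the distribution of $Y$. Theorem \ref{t2}(a) in
case (I) completes the proof.
\end{proof}

\end{document}
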